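# Dimension-Free Tree-Size/Rank Trade-offs for Approximate Lovász-Schrijver Derivations on Packing Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitassi and Segerlind proved that a Lovász-Schrijver refutation of tree-size $S$ in $n$ variables can be replaced by one of rank $O(\sqrt{n\log S})$. They also showed that, for the linear operators, no such trade-off holds for derivations of other inequalities. We ask whether a trade-off returns when the derived bound may be weakened by a factor $1+\varepsilon$.

For the semidefinite operator on packing (down-closed) polytopes it does, and the number of variables drops out. If $c^TX\le d$, with $c\ge0$, has a tree-like $LS_+$ derivation of size $S$, then $c^TX\le(1+\varepsilon)d$ holds after $O((\log S)^2/\varepsilon)$ rounds of $LS_+$, for every $0<\varepsilon\le1$. In the semidefinite Sherali-Adams hierarchy, and hence in Lasserre's, level $\tilde O((\log S)/\varepsilon)$ suffices. The second bound is optimal up to factors polylogarithmic in $(\log S)/\varepsilon$.

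On packing problems, therefore, trees of quasi-polynomial size and derivations of polylogarithmic rank achieve the same integrality gaps, up to any fixed factor $1+\varepsilon$. The trade-off fails if $\varepsilon=0$, if semidefiniteness is dropped, or if packing is replaced by covering.

## 1 Introduction

There are two common ways to strengthen the linear relaxation of a zero-one program. A hierarchy adds every inequality that can be derived in a few rounds. A branching procedure adds a few inequalities, chosen for the instance at hand, whose derivations may be very deep. In the semidefinite system $LS_+$ of Lovász and Schrijver [13], the cost of the first method is *rank* and the cost of the second is *tree-size*.

Pitassi and Segerlind [17] related the two measures for refutations. They then observed that the relation breaks down for the bounds on an objective function that arise in optimization. The clique inequality has a small derivation tree, yet it needs linear rank in the systems $LS_0$ and $LS$. They left the case of $LS_+$ open, expecting a counterexample there too.

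An integrality gap, however, does not require an inequality to be reproduced exactly. This suggests a question that, to our knowledge, has not been considered: *can a small derivation tree prove a substantially better bound than a few rounds of $LS_+$?* We show that on packing problems it cannot.

### 1.1 Packing problems and their tightenings

A polytope $P\subseteq[0,1]^n$ is a *packing polytope* if it is closed under decreasing coordinates towards zero. Examples are the usual relaxations of independent set, hypergraph matching and multi-dimensional knapsack.

As in [17], each edge of a derivation tree multiplies a previously derived inequality by at most one literal. Such trees include branch-and-bound proofs with variable branching. They may also add up bounds obtained separately, and they may apply semidefinite cuts at every node.

Write $N_+^r(P)$ for the relaxation obtained after $r$ rounds of $LS_+$. Write $T_S(P)$ for the relaxation obtained by adding *all* inequalities that have a derivation tree with at most $S$ nodes. Every tree-like tightening of size $S$ contains $T_S(P)$, however its cuts were chosen.

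### 1.2 Summary of results

Our main result, Corollary 3.5, is that for every packing polytope $P$ and $0<\varepsilon\le1$,
$$N_+^r(P)\subseteq(1+\varepsilon)\,T_S(P)\qquad\text{whenever } r\ge 9\lceil\log_2S\rceil^2/\varepsilon .$$
The bound does not depend on the number of variables, the number of constraints, or the size of the coefficients. Conversely, a derivation of rank $r$ unfolds into a tree of size $n^{O(r)}$ [17]. This gives the equivalence stated in the abstract.

For the semidefinite Sherali-Adams hierarchy $SA_+$, Theorem 4.4 improves the bound to $O((h/\varepsilon)\log(2h/\varepsilon))$, where $h=\lceil\log_2S\rceil$. For a branch-and-bound proof with $L$ leaves on a packing polytope, level $p$ is within a factor $L^{1/p}$ (Theorem 4.2).

The trade-offs can be used in both directions. Rank-based integrality gaps for packing problems become tree-size-based gaps, without any inspection of the instances (Corollary 5.1). Branching algorithms become guarantees for hierarchies. For example, $O(\log^6n/\varepsilon)$ rounds of $LS_+$ have gap at most $1+\varepsilon$ for weighted independent set in graphs that exclude a fixed induced path (Corollary 5.2).

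Section 6 shows that $\Omega(\log S/(\varepsilon\log(2/\varepsilon)))$ rounds can be necessary in either hierarchy. The $SA_+$ bound is therefore nearly optimal. For $LS_+$ we do not determine whether the square is needed. The same section gives the counterexamples for exact derivations, linear operators and covering polytopes.

### 1.3 Comparisons with previous work

The closest result is the trade-off of [17]. Atserias and Hakoniemi [1] proved an analogue for sums-of-squares refutations. Both bounds involve $\sqrt{n\log S}$, so they yield no size lower bound from a rank bound below $\sqrt n$.

Cornuéjols and Dubey [6] showed that small branch-and-bound trees and the Sherali-Adams hierarchy are incomparable. Two of their examples in favor of branching, knapsack and clique, are packing problems. Our results show that against a semidefinite hierarchy with polylogarithmically many rounds, the advantage of polynomial-size trees on any packing problem is at most $1+\varepsilon$.

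Semidefinite hierarchies were known to approximate some specific packing relaxations. Karlin, Mathieu and Nguyen [11] treated knapsack in the Lasserre hierarchy, and Chlamtáč, Friggstad and Georgiou [4] treated it in $LS_+$. Mastrolilli [14] approximated Gomory-Chvátal closures of fixed rank, and Eisenbrand, Fiorini, Rohwedder and Wei [7] gave polyhedral approximations of those closures. These results concern a single constraint or a fixed number of rounds of cuts. A tree of size $S$ can have depth close to $S$, so we cannot afford an error at every inference.

Several ingredients have earlier sources. Splitting a tree at a central node is Spira's technique, used for tree-like cutting planes in [10]. Lemma 3.3 extends the argument by which Lovász and Schrijver obtain clique inequalities in one round. The same consequence of semidefiniteness is used in [4] to condition without losing objective value. The union bound in Theorem 4.2 resembles the Occam's razor argument of learning theory [2]. The examples of Section 6 adapt those of [3, 5, 14].

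### 1.4 Outline

Section 2 contains definitions and routine lemmas. Section 3 proves the trade-off for $LS_+$, and Section 4 proves the sharper one for $SA_+$. Section 5 applies them to integrality gaps. Section 6 establishes their limits, and Section 7 lists open problems.

## 2 Background

The variables are $X_i$ for $i\in V$, with $|V|=n$. A *literal* is $X_i$ or $1-X_i$. Polynomials are taken modulo the relations $X_i^2=X_i$. A *packing inequality* is an inequality $c^TX\le d$ with $c\ge0$. For $B\subseteq V$, put $c(B)=\sum_{i\in B}c_i$ and $X_B=\prod_{i\in B}X_i$.

### 2.1 Packing sets and protection matrices

A *packing set* is a compact convex set $K\subseteq[0,1]^V$, possibly empty, such that $0\le y\le x\in K$ implies $y\in K$. For $B\subseteq V$, let
$$K|B=\{y\in[0,1]^{V\setminus B} : (\mathbf 1_B,y)\in K\}.$$
This is again a packing set. We write $K|i$ for $K|\{i\}$. Let $\operatorname{cone}(K)$ consist of $0$ and the vectors $t(1,y)$ with $t\ge0$ and $y\in K$. The new coordinate has index $0$.

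**Definition 2.1.** A *moment matrix* for $x$ is a symmetric positive semidefinite matrix $Y$, indexed by $\{0\}\cup V$, with $Y_{00}=1$ and $Y_{0i}=Y_{ii}=x_i$. It is a *protection matrix* with respect to a convex set $K\subseteq[0,1]^V$ if $Ye_i$ and $Y(e_0-e_i)$ lie in $\operatorname{cone}(K)$ for all $i\in V$. The set $N_+(K)$ consists of the points of $K$ that have a protection matrix, and $N_+^r$ is the $r$-fold iterate of $N_+$.

The following facts are standard [5, 9, 13].

**Lemma 2.2.** *(proof in Appendix) Let $K$ be a packing set and let $B\subseteq V$.*

*(a) $N_+(K)$ is a packing set.*

*(b) $N_+^r(K)|B\subseteq N_+^r(K|B)$.*

*(c) Each point of $N_+^{|B|}(K)$ is a convex combination of points of $K$ that are integral on $B$.*

### 2.2 Derivation trees

**Definition 2.3.** A *derivation tree* over $P$ is a rooted tree with an affine function $\ell_u$ at each node $u$. The edge from a node to its child $w$ carries a multiplier $m_w$, which is a literal or the constant $1$. At a leaf, $\ell_u\ge0$ must be valid on $P$. At any other node,
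$$\ell_u=\sum_{w\text{ child of }u}m_w\ell_w+\sum_kg_k^2\tag{1}$$
for some affine functions $g_k$. The tree derives $\ell_{\rm root}\ge0$, and its *size* is its number of nodes.

Nonnegative coefficients are absorbed into the functions $\ell_w$. This is tree-like $LS_+$ with the edge labeling of [17, Section 3.2]. An inequality that is lifted on two literals has to be derived twice.

A derived inequality holds at every zero-one point of $P$. In particular, if $P$ is a nonempty packing set and $c^TX\le d$ is derived, then $d\ge0$.

**Definition 2.4.** Let $s\ge1$. An inequality is *$s$-derivable* over $P$ if it has a derivation tree of size at most $s$. It is an *$s$-cut* over $P$ if it follows by one step (1) from any number of $s$-derivable inequalities. The set $T_s(P)$ consists of the points that satisfy all $s$-derivable inequalities.

**Lemma 2.5.** *(proof in Appendix) Let $P$ be a packing set.*

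*(a) Substitute $X_i=0$ in a derivation tree over $P$, and delete the subtrees whose multiplier becomes $0$. The result is a derivation tree over $P$. Doing the same with $X_i=1$ gives a derivation tree over $P|i$.*

*(b) $T_s(P)$ is the set of $x\ge0$ that satisfy all $s$-derivable packing inequalities. It is a packing set, and $T_s(P|i)\subseteq T_s(P)|i$.*

A *branch-and-bound proof* of an inequality is a binary decision tree on the variables such that the inequality is valid on the face of $P$ determined by each leaf.

**Lemma 2.6.** *(proof in Appendix) Over a polytope, a branch-and-bound proof with $L$ leaves yields a derivation tree of size $2L-1$.*

### 2.3 Pseudo-expectations

**Definition 2.7.** A *pseudo-expectation of level $t$* for $P$ is a linear functional $\mathbf E$ on polynomials of degree at most $t+2$ such that
$$\mathbf E1=1,\qquad \mathbf E[N\ell]\ge0,\qquad \mathbf E[Ng^2]\ge0 .$$
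Here $N$ ranges over products of at most $t$ literals, $\ell\ge0$ over linear inequalities valid on $P$, and $g$ over affine functions. The set of vectors $(\mathbf EX_i)_{i\in V}$ is $SA_+^t(P)$.

It is standard that $SA_+^t(P)\subseteq N_+^t(P)$. Level $t$ of the Lasserre hierarchy requires $\mathbf E[g^2\ell]\ge0$ for all $g$ of degree at most $t$. Since $N=N^2$, its level $t+1$ is contained in $SA_+^t(P)$.

If $\mathbf EX_B>0$, we write $\mathbf E_B[\,\cdot\,]=\mathbf E[X_B\,\cdot\,]/\mathbf EX_B$, and $\mathbf E_i$ when $B=\{i\}$.

**Lemma 2.8.** *(proof in Appendix) Let $\mathbf E$ have level $t$, let $|B|\le t$, and let $f,g$ be linear forms with nonnegative coefficients.*

*(a) Products of at most $t+1$ literals have pseudo-expectation in $[0,1]$. If $\mathbf EX_B=0$, those that contain $X_B$ have pseudo-expectation $0$. Otherwise $\mathbf E_B$ has level $t-|B|$, both for $P$ and for $P|B$.*

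*(b) $(\mathbf Ef^j)^{1/j}$ is nondecreasing for $1\le j\le t+1$.*

*(c) If $N$ is a literal or $1$, and $1\le j\le t+1$, then*
$$\mathbf E[Nf^{j-1}(f-g)]\ge\big(\mathbf E[Nf^j]-\mathbf E[Ng^j]\big)/j .$$

*(d) If $f\le d$ is valid on $P$, then $\mathbf Ef^j\le d^j$ for $1\le j\le t+1$.*

## 3 Tree-size versus rank

We show that doubling the tree-size costs $O(k)$ rounds and a factor $1+O(1/k)$. Subsection 3.1 reduces a tree to trees of half its size, using one cut and one case distinction on many variables. Subsection 3.2 shows that the cut does not enlarge a multiplicative error. Subsection 3.3 simulates the case distinction approximately. Throughout, $P$ is a packing set.

### 3.1 Balancing a derivation tree

**Lemma 3.1.** *If an inequality is $2s$-derivable over $P$, there are disjoint sets $A,B\subseteq V$ such that:*

1. *For each $i\in A$, its restriction by $X_i=1$ is $s$-derivable over $P|i$.*
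2. *For each $i\in B$, its restriction by $X_i=0$ is $s$-derivable over $P$.*
3. *Its restriction that sets $A$ to $0$ and $B$ to $1$ is an $s$-cut over $P|B$.*

*Proof.* If the tree has at most $s$ nodes, take $A=B=\emptyset$. Otherwise let $v$ be a deepest node whose subtree has more than $s$ nodes. Let $A$ be the set of $i$ for which $1-X_i$ labels an edge on the path from the root to $v$. Define $B$ in the same way for the labels $X_i$.

Falsifying any literal on this path deletes the subtree of $v$ and leaves fewer than $s$ nodes. Lemma 2.5(a) now gives properties 1 and 2. If some $i$ lies in $A\cap B$, then both restrictions of $X_i$ are $s$-derivable, and the pair $(\{i\},\emptyset)$ has all three properties.

Suppose that $A$ and $B$ are disjoint. Set $A$ to $0$ and $B$ to $1$, so that every multiplier on the path becomes $1$. Add the identities (1) at all nodes of the path, including $v$. The functions on the path cancel, except for that of the root. What remains expresses the root, in one step, in terms of the children that lie off the path.

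Each of these children has a subtree of size at most $s$. For children of $v$ this holds by the choice of $v$. The other subtrees are disjoint from that of $v$. $\square$

### 3.2 Scaling a protection matrix

The terms of (1) can be very large and nearly cancel, so one might expect a cut to amplify errors in its premises. On a packing set it does not. The matrix constructed below describes the effect of changing each $1$ to $0$ independently with probability $1-1/G$.

**Lemma 3.2.** *Let $G\ge1$, and let $Y$ be a moment matrix for $x$. Suppose that:*

1. *$Ye_0$ and all vectors $Y(e_0-e_i)$ lie in $\operatorname{cone}(G\cdot T_s(P))$.*
2. *For each $i$, the vector $Ye_i$ with coordinate $i$ deleted lies in $\operatorname{cone}(G\cdot T_s(P|i))$.*

*Then $x/G$ satisfies every $s$-cut over $P$.*

*Proof.* Put $\rho=1/G$, $D=\operatorname{diag}(1,\rho,\dots,\rho)$ and $T=T_s(P)$. The matrix
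$$Y'=DYD+(\rho-\rho^2)\operatorname{diag}(0,x)$$
is a moment matrix for $\rho x$. We check that its columns protect $\rho x$ with respect to $T$.

First, $Y'e_0=DYe_0$ lies in $\operatorname{cone}(T)$.

Next, coordinates $0$ and $i$ of $Y'e_i$ are equal. Outside coordinate $i$, this vector agrees with $\rho DYe_i$. Hypothesis 2 and the inclusion $T_s(P|i)\subseteq T|i$ give $Y'e_i\in\operatorname{cone}(T)$.

Finally, $Y'(e_0-e_i)$ is obtained from
$$D\big((1-\rho)Ye_0+\rho Y(e_0-e_i)\big)\in\operatorname{cone}(T)$$
by setting coordinate $i$ to zero. It lies in $\operatorname{cone}(T)$ because $T$ is a packing set.

Regard $Y'$ as a linear functional on polynomials of degree at most two, and apply it to the identity (1) of an $s$-cut. Each product $m_w\ell_w$ has nonnegative value by the memberships just shown. Each square has nonnegative value by semidefiniteness. The left side has value $\ell_u(\rho x)$. $\square$

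### 3.3 Branching on many variables at once

**Lemma 3.3.** *Let $K$ be a packing set, let $A,B\subseteq V$ be disjoint, and let $c\ge0$. Suppose that $c^Tx\le d$ at every $x\in K$ of the following three kinds:*

1. *$x_i=1$ for some $i\in A$;*
2. *$x_i=0$ for some $i\in B$;*
3. *$x$ is $0$ on $A$ and $1$ on $B$.*

*Then $c^Tx\le(1+2/k)d$ on $N_+^{2k}(K)$, for every integer $k\ge1$.*

*Proof.* We may assume that $K$ is nonempty, so that $d\ge0$.

**The case $B=\emptyset$.** We show that $k$ rounds suffice. By taking limits we may assume $d>0$, and we scale so that $d=1$. Let $\eta_j\ge0$ be least such that $c^Tx\le1+\eta_j$ on $N_+^j(K)$.

Take $x\in N_+^{j+1}(K)$ with protection matrix $Y$. For $x_i>0$ write $Ye_i=x_i(1,x^i)$. Then $x^i\in N_+^j(K)$ and $x^i_i=1$. Semidefiniteness gives, for every vector $a$,
$$(a^Tx)^2\le\sum_{i:\,x_i>0}a_ix_i\,(a^Tx^i).\tag{2}$$

Let $v=\sum_{i\in A}c_ix_i$ and $z=c^Tx-v$. Setting the coordinates in $A$ to zero gives a point of the third kind, so $z\le1$. For $i\in A$ the point $x^i$ is of the first kind, so $c^Tx^i\le1$.

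Apply (2) with $a$ equal to $c$ on $A$ and zero elsewhere. This gives $v^2\le v$. Hence $c^Tx\le2$, and $\eta_1\le1$.

Now apply (2) with $a=c$:
$$(c^Tx)^2\le v+z(1+\eta_j)\le c^Tx+\eta_j .$$
It follows that $\eta_{j+1}(1+\eta_{j+1})\le\eta_j$. Since $\frac2{j+2}\big(1+\frac2{j+2}\big)\ge\frac2{j+1}$, induction gives $\eta_j\le2/(j+1)$ for all $j\ge1$.

**The case $1\le|B|\le k$.** By Lemma 2.2(c), it suffices to bound $c^Tx$ at points of $N_+^k(K)$ that are integral on $B$. A point with a zero in $B$ is of the second kind. Otherwise its remaining coordinates lie in $N_+^k(K|B)$, by Lemma 2.2(b). The previous case, applied to $K|B$ with the bound $d-c(B)$, gives
$$c^Tx\le c(B)+(1+2/k)(d-c(B))\le(1+2/k)d .$$

**The case $|B|>k$.** For any $x\in K$, some $i\in B$ has $c_ix_i\le c^Tx/(k+1)$. Setting $x_i$ to zero gives a point of the second kind. Thus $c^Tx\le(1+1/k)d$. $\square$

### 3.4 An approximate trade-off for rank and tree-size

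**Theorem 3.4.** *Let $h\ge0$ and $k\ge1$ be integers. If a packing inequality $c^TX\le d$ is $2^h$-derivable over a packing set $P$, then*
$$c^Tx\le(1+2/k)^h\,d\qquad\text{for all }x\in N_+^{(2k+1)h}(P).$$

*Proof.* We use induction on $h$, for all packing sets at once. For $h=0$ the inequality is valid on $P$.

Assume the statement for $h$, and put $s=2^h$, $r=(2k+1)h$ and $G=(1+2/k)^h$. By Lemma 2.5(b), $N_+^r(Q)\subseteq G\cdot T_s(Q)$ for every packing set $Q$. Apply this to $Q$ and to each $Q|i$, and use Lemma 2.2(b). It shows that a protection matrix with respect to $N_+^r(Q)$ satisfies both hypotheses of Lemma 3.2. Therefore:
$$\text{if }x\in N_+^{r+1}(Q),\text{ then }x/G\text{ satisfies every }s\text{-cut over }Q.\tag{3}$$

Let $c^TX\le d$ be $2s$-derivable over $P$, and take $A,B$ from Lemma 3.1. Put $K=N_+^{r+1}(P)$, which is a packing set. For $x\in K$ we have the following bounds.

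1. If $x_i=1$ for some $i\in A$, induction over $P|i$ gives $c^Tx\le c_i+G(d-c_i)\le Gd$.
2. If $x_i=0$ for some $i\in B$, induction over $P$ gives $c^Tx\le Gd$.
3. If $x$ is $0$ on $A$ and $1$ on $B$, then (3) over $P|B$ gives $c^Tx\le c(B)+G(d-c(B))\le Gd$.

By Lemma 3.3, $c^Tx\le(1+2/k)Gd$ on $N_+^{2k}(K)=N_+^{(2k+1)(h+1)}(P)$. $\square$

**Corollary 3.5.** *Let $P$ be a packing set and let $0<\varepsilon\le1$. If $r\ge9\lceil\log_2S\rceil^2/\varepsilon$, then $N_+^r(P)\subseteq(1+\varepsilon)T_S(P)$.*

*Proof.* Put $h=\lceil\log_2S\rceil$. The case $h=0$ is immediate. Otherwise take $k=\lceil3h/\varepsilon\rceil$. Then $(2k+1)h\le9h^2/\varepsilon$ and $(1+2/k)^h\le\exp(2\varepsilon/3)\le1+\varepsilon$. Apply Theorem 3.4 and Lemma 2.5(b). $\square$

## 4 Tree-size versus level

In Theorem 3.4, each of the $h$ doublings uses its own $\Theta(h/\varepsilon)$ rounds. In $SA_+$ the doublings can share them. We bound a high moment of the objective function, and show that one doubling multiplies the $p$-th moment by only a polynomial in $p$.

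### 4.1 Branch-and-bound proofs

Let $c\ge0$, and let $\mathbf E$ have level at least $q$. Give a sequence $(i_1,\dots,i_q)\in V^q$ the *weight* $c_{i_1}\cdots c_{i_q}\mathbf E[X_{i_1}\cdots X_{i_q}]$. The weights are nonnegative, and they sum to $\mathbf E(c^TX)^q$.

**Lemma 4.1.** *Let $A,B$ be disjoint, let $z=\sum_{i\notin A\cup B}c_iX_i$, and let $M\ge1$ and $d\ge0$. If $|B|\le q$ and $\mathbf EX_B>0$, assume that $d\ge c(B)$ and that*
$$\mathbf E_Bz^j\le M(d-c(B))^j\qquad\text{for }1\le j\le q-|B| .$$
*Then the sequences that contain all of $B$ and nothing from $A$ have total weight at most $Md^q$.*

*Proof.* The total is zero if $|B|>q$ or $\mathbf EX_B=0$. Otherwise, group the sequences by their number $j\le q-|B|$ of entries outside $B$. The total is at most
$$\sum_{j=0}^{q-|B|}\binom qjc(B)^{q-j}\,\mathbf E[X_Bz^j]\le Md^q.\qquad\square$$

**Theorem 4.2.** *If a packing inequality $c^TX\le d$ has a branch-and-bound proof with $L$ leaves over a packing set $P$, then $c^Tx\le L^{1/p}d$ on $SA_+^p(P)$, for every integer $p\ge1$.*

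*Proof.* Send each sequence of length $p$ to the leaf reached by the indicator vector of its set of entries. Consider a leaf that fixes $A$ to $0$ and $B$ to $1$. The sequences sent to it contain all of $B$ and nothing from $A$.

Because $P$ is a packing set, $z\le d-c(B)$ is valid on $P|B$. By Lemma 2.8(a),(d) and Lemma 4.1, the leaf receives weight at most $d^p$. Hence $\mathbf E(c^TX)^p\le Ld^p$, and Lemma 2.8(b) finishes the proof. $\square$

### 4.2 Moments of a single cut

Fix an integer $p\ge1$. For $M\ge1$, let $H(h,M)$ be the following statement.

> For every packing set $P$, every $2^h$-derivable packing inequality $c^TX\le d$, every $1\le q\le p$, and every pseudo-expectation for $P$ of level at least $q+h$, we have $\mathbf E(c^TX)^q\le Md^q$.

**Lemma 4.3.** *Assume $H(h,M)$. Let a packing inequality $c^TX\le d$ be a $2^h$-cut over a packing set $P$. If $1\le q\le p$ and $\mathbf E$ has level at least $q+h+1$, then*
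$$\mathbf E(c^TX)^q\le3(q+1)^4Md^q .$$

The strategy is to reweight $\mathbf E$ towards large objective values, and to scale each solution down by its own value. If the moment were too large, this would produce a matrix that satisfies the hypotheses of Lemma 3.2 and violates its conclusion.

*Proof.* Put $s=2^h$ and $G=M^{1/q}$. Increasing a right-hand side preserves both $s$-derivability and being an $s$-cut. By taking limits, we may therefore assume that all right-hand sides are positive.

Call $g=a^TX/(Gb)$ a *test form* over a nonempty packing set $Q$ if $a^TX\le b$ is an $s$-derivable packing inequality over $Q$ with $b>0$. The zero form is a test form. By Lemma 2.5(b), a vector $(y_0,y)$ with $y\ge0$ lies in $\operatorname{cone}(G\cdot T_s(Q))$ provided that $y_0-g(y)\ge0$ for all test forms $g$. We call $y_0-g(y)$ the *slack*.

By $H(h,M)$ and Lemma 2.8(a),(b), a test form $g$ over $P$ has $\mathbf Eg^j\le1$ for $1\le j\le q$. If $\mathbf EX_i>0$, a test form over $P$ or over $P|i$ likewise has $\mathbf E_ig^j\le1$ for $1\le j\le q$. For $g=\sum_ig_iX_i$ over $P$ we also get
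$$\mathbf Eg^{q+1}=\sum_ig_i\mathbf E[X_ig^q]\le\mathbf Eg\le1 .$$

Define
$$f=\sum_if_iX_i=\frac q{q+1}\cdot\frac{c^TX}{Gd},\qquad W=1+f+\dots+f^{q-1},\qquad F=\mathbf Ef^{q+1},\qquad\varphi=F^{1/(q+1)} .$$
We have $\mathbf Ef\le\varphi$ and $\mathbf Ef^q\le\varphi^q$. Since $(1+1/q)^q<3$, it suffices to prove $\varphi^q\le(q+1)^4$. Suppose otherwise. Then $\varphi>1$ and
$$\frac F{q+1}>(q+1)^3\varphi\ge\varphi+q+1 .\tag{4}$$

**The matrix.** Call $i$ *good* if $\mathbf EX_i>0$ and $\mathbf E_if^q\ge q^2$, and *bad* otherwise. Define a symmetric matrix $Z$ whose rows and columns at bad indices are zero. For distinct good $i,j$, put
$$Z_{00}=\mathbf E[Wf^2],\qquad Z_{0i}=Z_{ii}=\mathbf E[WfX_i],\qquad Z_{ij}=\mathbf E[WX_iX_j].$$
All entries are nonnegative, and $Z_{00}\ge F>0$. Since $W(f-1)=f^q-1$, the quadratic form of $Z$ at $(a_0,a)$ equals
$$\mathbf E\Big[W\Big(a_0f+\sum_{i\text{ good}}a_iX_i\Big)^2\Big]+\sum_{i\text{ good}}a_i^2\,\mathbf E[(f^q-1)X_i]\ \ge\ 0 .$$
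So $Z/Z_{00}$ is a moment matrix. We verify the hypotheses of Lemma 3.2, using Lemma 2.8(c) for each power of $f$.

**The vectors $Ze_i$.** For bad $i$ the vector is zero. For good $i$ and a test form $g$ over $P|i$, the slack is at least
$$\mathbf E[X_iW(f-g)]\ge\sum_{j=1}^q\frac{\mathbf E[X_if^j]-\mathbf E[X_ig^j]}j\ge\frac{\mathbf E[X_if^q]}q-q\,\mathbf EX_i\ge0 .$$

**The vector $Ze_0$.** For a test form $g$ over $P$, the slack is at least
$$\mathbf E[Wf(f-g)]\ge\sum_{j=2}^{q+1}\frac{\mathbf Ef^j-\mathbf Eg^j}j\ge\frac F{q+1}-q\ge0 .$$

**The vectors $Z(e_0-e_i)$.** For bad $i$ this is $Ze_0$. For good $i$, put
$$U=W(f-X_i)=f^q-1+W(1-X_i).$$
Coordinate $0$ of the vector is $\mathbf E[Uf]$. For good $j\ne i$, coordinate $j$ is $\mathbf E[UX_j]$, which is nonnegative because $\mathbf E_jf^q\ge1$. All other coordinates vanish.

Given a test form $g$ over $P$, delete $X_i$ and the bad variables from it. This does not change the slack, and $g$ remains a test form by Lemma 2.5(a). Treating the three terms of $U$ separately and using (4), we find that the slack is
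$$\mathbf E[U(f-g)]\ge\frac{F-1}{q+1}-\mathbf Ef-q\ge0 .$$

**The contradiction.** Lemma 3.2 now gives $\sum_ic_iZ_{0i}\le GdZ_{00}$, that is,
$$\sum_{i\text{ good}}f_i\,\mathbf E[WfX_i]\le\frac q{q+1}Z_{00}.$$
The same sum over all $i$ equals $Z_{00}$. The bad indices therefore contribute at least $Z_{00}/(q+1)\ge F/(q+1)$.

On the other hand, Lemma 2.8(a),(b) give $\mathbf E[X_if^j]\le q^2\,\mathbf EX_i$ for bad $i$ and $1\le j\le q$. So the bad indices contribute at most $q^3\,\mathbf Ef\le q^3\varphi$. This contradicts (4). $\square$

### 4.3 A nearly optimal trade-off

**Theorem 4.4.** *Let $h\ge0$ and $p\ge1$ be integers. If a packing inequality $c^TX\le d$ is $2^h$-derivable over a packing set $P$, then*
$$c^Tx\le(p+1)^{6h/p}\,d\qquad\text{for all }x\in SA_+^{p+h}(P).$$
*In particular, for $h\ge1$ and $0<\varepsilon\le1$, we have $SA_+^t(P)\subseteq(1+\varepsilon)T_{2^h}(P)$ for some $t=O((h/\varepsilon)\log(2h/\varepsilon))$.*

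*Proof.* By Lemma 2.8(b), it suffices to prove $H(h,(p+1)^{6h})$ for every $h$. The statement $H(0,1)$ follows from Lemma 2.8(d).

Assume $H(h,M)$. Let $c^TX\le d$ be $2^{h+1}$-derivable, let $1\le q\le p$, and let $\mathbf E$ have level at least $q+h+1$. Put $f=c^TX$ and $G=M^{1/q}$, and take $A,B$ from Lemma 3.1. Every sequence of length $q$ belongs to one of three classes.

**Sequences that meet $A$.** Let $i\in A$ with $\mathbf EX_i>0$. Then $P|i$ is nonempty, so $d\ge c_i$. By $H(h,M)$ over $P|i$,
$$\mathbf E_if^q=\sum_{j=0}^q\binom qjc_i^{q-j}\,\mathbf E_i(f-c_iX_i)^j\le Md^q .$$
By Lemma 2.8(a),(b), we get $\mathbf E[X_if^j]\le(Gd)^j\,\mathbf EX_i$ for all $i\in A$ and $0\le j\le q$.

Put $v=\sum_{i\in A}c_iX_i$. Then
$$(\mathbf Ev)^2\le\mathbf Ev^2\le\mathbf E[vf]\le Gd\,\mathbf Ev,$$
so $\mathbf Ev\le Gd$. A union bound over the $q$ positions shows that this class has weight at most
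$$q\,\mathbf E[vf^{q-1}]\le q(Gd)^q=qMd^q .$$

**Sequences that miss an element of $B$.** Fix $B'\subseteq B$ of size $\min(|B|,q+1)$. Every sequence in this class misses some $i\in B'$. The sequences that miss $i$ have weight $\mathbf E(f-c_iX_i)^q\le Md^q$, by $H(h,M)$. So this class has weight at most $(q+1)Md^q$.

**Sequences that contain $B$ and avoid $A$.** In the notation of Lemma 4.1, $z\le d-c(B)$ is a $2^h$-cut over $P|B$. Suppose that $|B|\le q$ and $\mathbf EX_B>0$. Then $P|B$ is nonempty, so $d\ge c(B)$. Moreover $\mathbf E_B$ has level at least $j+h+1$ for every $j\le q-|B|$. By Lemmas 4.3 and 4.1, this class has weight at most $3(p+1)^4Md^q$.

Since $2p+1+3(p+1)^4\le(p+1)^6$, we obtain $H(h+1,(p+1)^6M)$.

For the last assertion, choose $p=O((h/\varepsilon)\log(2h/\varepsilon))$ with $6h\ln(p+1)/p\le\varepsilon/2$, and apply Lemma 2.5(b). $\square$

## 5 Integrality gaps

The integrality gap of a relaxation is the maximum of the objective over the relaxation, divided by its maximum over the zero-one points of $P$.

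### 5.1 From rank bounds to tree-size bounds

**Corollary 5.1.** *Let $P$ be a packing polytope with a nonnegative objective, let $0<\varepsilon\le1$, and let $r\ge2$. Then $T_{2^h}(P)$ has integrality gap at least $g/(1+\varepsilon)$ in each of these cases:*

1. *$N_+^r(P)$ has gap at least $g$, and $h=\lfloor\sqrt{\varepsilon r}/3\rfloor$.*
2. *$SA_+^r(P)$ has gap at least $g$, and $h=\lfloor\varepsilon r/(24\ln(r+1))\rfloor$.*

*Proof.* Let $x$ be an optimal point of the given relaxation. Then $x/(1+\varepsilon)\in T_{2^h}(P)$. In the first case this is Corollary 3.5. In the second it follows from Theorem 4.4 with $p=r-h\ge r/2$. $\square$

For example, Tulsiani [19] constructed $n$-vertex graphs on which $2^{\Omega(\lambda)}$ Lasserre levels leave a gap of $n/2^{O(\lambda)}$ for independent set, where $\lambda=\sqrt{\log n\log\log n}$. By Corollary 5.1, a gap of this form survives all tree-like $LS_+$ derivations of size $\exp(2^{\Omega(\lambda)})$. The number of levels here is $n^{o(1)}$, far below the range of the earlier trade-offs.

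Vertex cover becomes a packing problem when the variables are complemented. Scaling by $1/(1+\varepsilon)$ then adds at most $\varepsilon$ times the total vertex weight to a fractional cover. Its gaps therefore transfer as well, whenever the fractional cover has a constant fraction of the total weight.

### 5.2 From branching algorithms to rank bounds

Consider the following recursion for weighted independent set. A disconnected graph is solved one component at a time. In a connected graph, a vertex $v$ is chosen, and one recurses after deleting $v$ and after deleting its closed neighborhood $N[v]$.

Building on Gartland and Lokshtanov [8], Pilipczuk, Pilipczuk and Rzążewski [16] analyzed this recursion on graphs with no induced $t$-vertex path. They showed that, for fixed $t$, the vertices can be chosen so that it makes $n^{O(\log^2n)}$ calls.

**Corollary 5.2.** *Fix $t$, and let $0<\varepsilon\le1$. Let $P$ be the edge relaxation of independent set for an $n$-vertex graph with no induced $t$-vertex path. After $O(\log^6n/\varepsilon)$ rounds of $LS_+$, the integrality gap is at most $1+\varepsilon$ for all nonnegative weights.*

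*Proof.* Let $c$ be the weights, and let $\alpha(U)$ be the largest weight of an independent subset of $U$. At the recursive call on $U$ we derive $\ell_U\ge0$, where $\ell_U=\alpha(U)-\sum_{u\in U}c_uX_u$.

If $|U|\le1$, this is a leaf. If $U$ is disconnected, $\ell_U$ is the sum of the functions of its components. If the call branches on $v$, then
$$\ell_U=(1-X_v)\ell_{U\setminus\{v\}}+X_v\ell_{U\setminus N[v]}+X_v\sum_{u\in U,\ u\sim v}c_u(1-X_u-X_v)+\beta_0(1-X_v)^2+\beta_1X_v^2,$$
where $\beta_0=\alpha(U)-\alpha(U\setminus\{v\})\ge0$ and $\beta_1=\alpha(U)-c_v-\alpha(U\setminus N[v])\ge0$. The identity is checked by substituting $X_v=0$ and $X_v=1$.

The sum over the neighbors of $v$ is one additional leaf. The resulting tree has $\log S=O(\log^3n)$, and Corollary 3.5 applies. $\square$

## 6 Limits of the trade-off

### 6.1 The dependence on $S$ and $\varepsilon$

**Lemma 6.1.** *Let $1\le w<n$ and $0<\gamma<1$. For small enough $\delta>0$, the packing polytope*
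$$P=\Big\{x\in[0,1]^n:\ \sum_{i\in I}x_i\le w+1-\delta\ \text{ for all }I\text{ with }|I|=w+1\Big\}$$
*has the following properties.*

1. *$\sum_iX_i\le w$ has a branch-and-bound proof with $\binom{n+1}{w+1}$ leaves.*
2. *$SA_+^w(P)$ contains a point with $\sum_ix_i\ge(1-\gamma)n$, and so does level $w$ of the Lasserre hierarchy.*

*Proof.* Branch on the variables in order, stopping after $w+1$ ones or $n-w$ zeros. In the first case the face is empty. In the second case the inequality is trivial. This tree has $\binom{n+1}{w+1}$ leaves.

Let $\mu$ be the uniform distribution on zero-one points with at most $w$ ones. Let $\mathbf E$ be the actual expectation over the distribution that takes the all-ones point with probability $1-\gamma$ and otherwise samples from $\mu$. Only the constraints $\ell=w+1-\delta-\sum_{i\in I}X_i$ need to be checked. For any polynomial $g$,
$$\mathbf E[g^2\ell]\ge\gamma(1-\delta)\,\mathbb E_\mu[g^2]-\delta\,g(\mathbf 1)^2 .$$
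A nonzero multilinear polynomial of degree at most $w$ is nonzero at the indicator vector of one of its minimal monomials. Hence $\mathbb E_\mu[g^2]$ is positive definite on these polynomials. For small $\delta$, the right side is nonnegative for all of them, including the products of at most $w$ literals. $\square$

**Theorem 6.2.** *The following statements hold for suitable packing polytopes and packing inequalities, in each of $LS_+$, $SA_+$ and the Lasserre hierarchy.*

1. *An inequality in $n$ variables can have tree-size $2n+1$ and still be violated after $n-1$ rounds.*
2. *For all integers $k,m\ge1$, an inequality can have tree-size $S=2^{O(k\log 2m)}$ and be violated by a factor greater than $1+1/m$ after $km$ rounds.*
3. *For every $p\ge1$ and arbitrarily large $L$, an inequality can have a branch-and-bound proof with $L$ leaves and be violated by a factor of at least $L^{1/(p+1)}/3$ after $p$ rounds.*

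*Proof.* Apply Lemmas 6.1 and 2.6 with $\gamma$ small.

For the first statement, take $w=n-1$.

For the second, take $w=km$ and $n=w+2k$. Then $n/w=1+2/m$, and the number of leaves is $\binom{n+1}{2k}=2^{O(k\log2m)}$.

For the third, take $w=p$, and use $\binom{n+1}{p+1}^{1/(p+1)}<3n/p$. $\square$

The first statement shows that there is no exact trade-off for $LS_+$ derivations, as Pitassi and Segerlind expected. Its rank bound is that of [3, 5]. With $\varepsilon=1/m$, the second statement gives the lower bound $\Omega(\log S/(\varepsilon\log(2/\varepsilon)))$. The third nearly matches Theorem 4.2.

### 6.2 No trade-off for covering polytopes or linear operators

Complement the variables in Lemma 6.1 with $w=n-1$. This gives the covering polytope $\{x\in[0,1]^n:\sum_ix_i\ge\delta\}$. The inequality $\sum_iX_i\ge1$ has tree-size $2n+1$, while $n-1$ rounds leave a point with $\sum_ix_i\le\gamma n$. The ratio is unbounded as $\gamma\to0$, so packing cannot be replaced by covering.

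For the linear operators, take the example of [17], the edge relaxation of the complete graph. The inequality $\sum_iX_i\le1$ has a branch-and-bound proof with $n+1$ leaves. The point with all coordinates $1/(r+2)$ survives $r$ levels of the Sherali-Adams hierarchy [12, Section 6.1], and hence $r$ rounds of $LS$ and $LS_0$. Without semidefiniteness, even a constant-factor approximation requires linear rank.

## 7 Discussion

For fixed $\varepsilon$, the worst-case number of $LS_+$ rounds needed to match trees of size $S$ on packing polytopes lies between $\Omega(\log S)$ and $O(\log^2S)$. The proof of Theorem 4.4 uses the fact that the weight of a sequence does not depend on the order of its entries. Successive protection matrices provide no such guarantee. A superlinear lower bound in $\log S$ would therefore give a natural separation of $LS_+$ from $SA_+$.

Our balancing step requires a tree. Exponential lower bounds for DAG-like Lovász-Schrijver refutations with squares have recently been reported [18]. Is there an approximate size/rank trade-off for DAG-like derivations on packing polytopes?

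Finally, tree-like $LS_+$ does not polynomially simulate tree-like Gomory-Chvátal cutting planes [17], but it might do so approximately on packing problems. Mastrolilli's theorem [14] shows that the Lasserre hierarchy approximates any fixed number of nested roundings there. Our method does not control the accumulation of many small roundings along one long branch.

## A Lemmas on protection matrices and trees

*Proof.* (of Lemma 2.2) For (a), the protection matrices form a compact convex set, so $N_+(K)$ is compact and convex. Setting row and column $i$ of a protection matrix to zero gives another protection matrix, because $K$ is a packing set. So $N_+(K)$ is closed under setting a coordinate to zero. By convexity it is a packing set.

For (b), suppose that $x_i=1$. Then $(e_0-e_i)^TY(e_0-e_i)=0$, so rows $0$ and $i$ of $Y$ coincide. If $x$ is $1$ on $B$, deleting the rows and columns in $B$ therefore gives a protection matrix with respect to $K|B$. This proves the case $r=1$. The general case follows by iteration, since $N_+$ preserves inclusions.

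For (c), the equation $Ye_0=Ye_i+Y(e_0-e_i)$ writes a point as a convex combination of points from the previous round that are integral at $i$. Repeat this for each $i\in B$. Coordinates that are already integral keep their values. $\square$

*Proof.* (of Lemma 2.5) The identities (1) survive substitution. A leaf restricted by $X_i=1$ is valid on $P|i$. A leaf restricted by $X_i=0$ is valid on $P$, because $P$ is a packing set. A node that loses all its children carries an affine function equal to a sum of squares. That function is nonnegative on $\{0,1\}^V$, hence on the cube, so the node is a legitimate leaf. This proves (a).

Given an $s$-derivable inequality $c^TX\le d$, set every variable with $c_i<0$ to zero. By (a), this gives an $s$-derivable packing inequality, and it implies the original one for $x\ge0$. The inequalities $0\le X_i\le1$ are $1$-derivable. This proves the description of $T_s(P)$, which shows that it is a packing set. The inclusion $T_s(P|i)\subseteq T_s(P)|i$ follows from (a). $\square$

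*Proof.* (of Lemma 2.6) Let the inequality be $\ell\ge0$. For a node $u$ of the decision tree, let $\Delta_u$ be the sum of the literals falsified by the decisions leading to $u$. Put $\ell_u=\ell+M\Delta_u$.

For large $M$, each leaf inequality holds at all of the finitely many vertices of $P$. A node that branches on $X_i$ satisfies
$$\ell_u=(1-X_i)(\ell_u+MX_i)+X_i\big(\ell_u+M(1-X_i)\big),$$
which is a step (1) from its two children. $\square$

## B Lemmas on pseudo-expectations

The arguments here are the usual ones for moment relaxations [12, 15].

*Proof.* (of Lemma 2.8) For (a), literals are nonnegative on $P$, so products of at most $t+1$ literals have nonnegative pseudo-expectation. Within this range, the identity $N=NX_i+N(1-X_i)$ shows that multiplying by a literal cannot increase the value. This gives the first two claims.

The claim about $\mathbf E_B$ for $P$ is immediate from the definition. For $P|B$, let $N$ be a product of at most $t-|B|$ literals. The vector $\big(\mathbf E[X_BN],(\mathbf E[X_BNX_j])_j\big)$ lies in $\operatorname{cone}(P)$, and its coordinates in $B$ equal coordinate $0$. Deleting them gives a vector in $\operatorname{cone}(P|B)$, as required.

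For (b), put $m_j=\mathbf Ef^j$. If $m_1=0$, then $m_j=0$ for $1\le j\le t+1$ by (a). Otherwise, the inequalities $\mathbf E[f^j(\alpha+\beta f)^2]\ge0$ give $m_{j+1}^2\le m_jm_{j+2}$ for $j\le t$. The sequence is then positive and log-convex with $m_0=1$, which implies the claim.

For (c), multiply the identity
$$jf^{j-1}(f-g)-f^j+g^j=(f-g)^2\sum_{a=0}^{j-2}(a+1)f^ag^{j-2-a}$$
by $N$ and apply $\mathbf E$. The right side becomes a nonnegative combination of terms $\mathbf E[N'(f-g)^2]$, where each $N'$ is a product of at most $t$ literals.

For (d), note that $d\ge\mathbf Ef\ge0$ and that $\mathbf E[f^{j-1}(d-f)]\ge0$ for $1\le j\le t+1$. Now use induction on $j$. $\square$
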